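# Sailing in circles: Angle-preserving embeddings of noise are regular polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-preserving embeddings place data on a sphere or a plane so that the angles of all triangles are reproduced as well as possible. To read such a picture, one has to know what the method draws when there is *nothing to see*. We answer this question exactly for the objective of Mercat, introduced by Fischer and Ma. For every $n\ge4$, the unique optimal planar embedding of $n$ equidistant points is the *regular $n$-gon*. Equivalently, the regular polygon minimizes the sum of squares of all angles spanned by $n$ points in the plane. We prove stability with the optimal exponent and constants independent of $n$, and deduce that Gaussian noise is drawn as a ring, even after spectral denoising to many components. On the sphere, the objective has *no minimizer* once all data angles are within an absolute constant of $60^\circ$: minimizing sequences shrink to a point. A straight trajectory in strong noise is drawn as a closed loop.

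## 1 Introduction

Low-dimensional embeddings are used to discover structure, and a ring in an embedding is readily taken as evidence of a periodic process. Fischer and Ma [8] proposed Mercat, which embeds data on the sphere $\mathbb S^2$ by matching the angles of all triangles in mean square. They motivate the sphere partly by periodic phenomena, and they recover the cell cycle in their experiments. Their theory concerns the estimation and subsampling of the input angles. It does not describe the optimal embeddings.

We ask what this objective draws when the data have no structure. In high dimensions, independent noise vectors are almost equidistant [10], so all their angles are close to $60^\circ$. The question thus becomes geometric: *which $n$ points on a surface make their triangles as equilateral as possible?* The loss is non-convex and couples triples of points. In the plane it is also scale invariant, so discs, lattices and nested clusters all compete.

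Nevertheless, the problem has an exact solution. We compare each angle with an integer, obtained by counting the lines that pass through it. This splits the loss into a constant and three non-negative terms, which vanish together only for a flat regular polygon.

Our **contributions** are (i) an **exact identity** that determines the optimal embedding of equidistant data for every $n$, (ii) **stability uniformly in $n$**, (iii) a proof that **spherical embeddings collapse** for all nearly equidistant data, and (iv) **consequences** for Gaussian noise, noisy trajectories, and the cosine version of the loss.

## 2 Related Work

The closest results concern distances. For metric multidimensional scaling of equidistant data, Mattner [12] and Buja et al. [2] found the optimum in the limit $n\to\infty$. It fills a disc, with density increasing towards the boundary. Damrich and Kobak [5] recently proved a perturbation bound around this limit for finite, nearly equidistant data. We take the question from this line of work. Its methods rest on the potential theory of two-point energies, whereas our energy has three points and our solution is exact at finite $n$. Gunaratne et al. [9] use a planar, class-based variant of the cosine loss and study it empirically.

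Extremal problems for angles are classical. Conway et al. [4] bound the proportion of angles above or below a threshold, and Drivas and Retakh [7] ask how rarely a random triangle can be obtuse. Jaudon and Parlier [11] show that the regular polygon maximizes the *smallest* angle, by examining vertices of the convex hull. We know of no earlier result that minimizes the mean square of all angles.

We borrow three tools. The kernel in Appendix A.4 is that of Watson's test for circular uniformity [13]. Moving a costly point next to a cheap one is an instance of Zykov symmetrization [14]. The ordering in Theorem 5 is the known solution of a class of quadratic assignment problems [3], and we prove its uniqueness by polarization [1].

## 3 Optimal embeddings of structureless data

### 3.1 Formal description

Let $n\ge4$, and let $X=(X_1,\dots,X_n)$ be distinct points of a Euclidean space. An *embedding* $Y$ consists of $n$ distinct points of $\mathbb R^2$, or of $n$ distinct points of $\mathbb S^2$ with no two antipodal. On the sphere, lines are great circles and segments are shortest arcs. We call $Y$ *generic* if no three points lie on a line. A *polygon* is a regular $n$-gon inscribed in the unit circle of $\mathbb R^2$, with its vertices labelled in any order. The letter $C$ denotes absolute constants.

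**Objective.** We measure angles in units of $\pi$, writing $\theta^Y_{jk,i}=\angle Y_jY_iY_k/\pi$. Let $\langle\cdot\rangle$ be the average over all $3\binom n3$ angles, and $\|\cdot\|_p$ the associated norms. The loss is
$$\ell(X,Y)=\|\theta^X-\theta^Y\|_2^2 .$$
The objective in [8, Eq. 1] equals $\pi\sqrt{(1-2/n)\,\ell}$, so it has the same optima.

We write $\ell_{\mathbb R^2}(X)$ and $\ell_{\mathbb S^2}(X)$ for the infima over the two surfaces. Shrinking a planar embedding into a small spherical cap shows that $\ell_{\mathbb S^2}\le\ell_{\mathbb R^2}$. An embedding is *$\eta$-optimal* if its loss is within $\eta$ of the infimum for its surface. Equidistant data have $\theta^X\equiv1/3$, and we define the *excess*
$$\Delta(Y)=\Big\|\theta^Y-\frac13\Big\|_2^2-\frac{n-3}{18n}.$$

**Three statistics.** For generic $Y$, we use the following quantities.

- The *rank* $R_{jk,i}$ is one plus the number of $p\notin\{i,j,k\}$ for which the line $Y_iY_p$ meets the segment $Y_jY_k$.
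- The count $h_{ijk}$ is the number of points inside the triangle $Y_iY_jY_k$. On the sphere, we also count those inside the antipodal triangle.
- The number $a_{ijk}$ is the angle sum of this triangle minus one. It is zero in the plane and the area divided by $\pi$ on the sphere.

We write $\bar h$ and $\bar a$ for the averages over all triangles.

### 3.2 The exact solution

All proofs are given in Appendix A.

**Theorem 1 (Angle–rank identity).** *Every generic embedding, planar or spherical, satisfies*
$$\Delta(Y)=\Big\|\theta^Y-\frac Rn\Big\|_2^2+\frac{2\bar h}{3n^2}+\frac{n-3}{9n}\,\bar a. \tag{1}$$

The three terms penalize uneven spacing of lines, interior points, and curvature. For a polygon $P$, the inscribed angle theorem gives $\theta^P=R/n$, so $\Delta(P)=0$. By continuity, $\Delta\ge0$ for all embeddings. Our next result shows that only near-polygons have small excess.

**Theorem 2 (Stability).** *For every embedding $Y$, with $\Delta=\Delta(Y)$, there is a polygon $P$ such that the following hold.*

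*(a) $\|\theta^Y-\theta^P\|_1\le C\sqrt\Delta$.*

*(b) There is a map $S$ with $\frac1n\sum_i\min(1,|S(Y_i)-P_i|)\le C\sqrt\Delta$. In the plane, $S$ is a similarity. On the sphere, it is an orthogonal projection onto a tangent plane followed by a similarity.*

*(c) On the sphere, all but a fraction $C\sqrt\Delta$ of the points lie in a cap of radius $C\sqrt\Delta$.*

The exponent in (a) is optimal, since (1) gives $\Delta=\|\theta^Y-\theta^P\|_2^2$ for small planar perturbations of $P$. If $\Delta=0$, then all angles agree with those of a polygon. This is impossible on the sphere, where non-degenerate triangles have angle sum greater than $\pi$. We obtain the answer to our question.

**Corollary.** *For equidistant data, $\ell_{\mathbb R^2}=\ell_{\mathbb S^2}=(n-3)/(18n)$. The planar infimum is attained exactly by regular $n$-gons, and the spherical infimum is not attained.*

In radians, the squares of all angles spanned by $n$ planar points thus sum to at least $\pi^2(n-1)^2(n-2)/12$. The triangle inequality also yields a barrier for arbitrary data. If the angles of $X$ have standard deviation $\sigma$, every embedding has root mean square error at least $42.4^\circ\sqrt{1-3/n}-\sigma$.

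### 3.3 Nearly equidistant data

For general data, put $f=\theta^X-1/3$ and define
$$\varepsilon(X)^2=\min_{t\ge0}\big\{t^2+\langle(|f|-t)_+\rangle\big\}.$$
Then $\varepsilon(X)\le\|f\|_\infty$, and $\varepsilon(X)$ stays small if a small fraction of the angles are arbitrary.

**Theorem 3 (Noise is drawn as a ring).** *Every $\eta$-optimal embedding of $X$ satisfies $\Delta(Y)\le C(\varepsilon(X)^2+\eta)$.*

*Moreover, let $Z$ be an $n\times d$ standard Gaussian matrix after centering its columns, and let $2\le r\le\min(n-1,d)$. If $X$ consists of the rows of the matrix of the $r$ leading unit eigenvectors of $ZZ^\top$, then*
$$\mathbb E\,\varepsilon(X)^2\le C\,\frac{\log r}{r}.$$

The second part concerns the spectral denoising analyzed in [8, Sec. 3.3]. By Theorem 2(b), denoised noise is embedded within expected error $C(\sqrt{\log r/r}+\sqrt\eta)$ of a regular polygon, whatever $n$ and $d$ are.

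Theorems 2 and 3 still allow the spherical optimum to have a small positive size. In fact it has none.

**Theorem 4 (Collapse on the sphere).** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $n\ge4$ and $\|\theta^X-1/3\|_\infty\le\varepsilon_0$, then $\ell_{\mathbb S^2}(X)=\ell_{\mathbb R^2}(X)$, and the diameter tends to zero along every minimizing sequence of spherical embeddings. In particular, there is no spherical minimizer.*

The proof of Theorem 3 shows that denoised Gaussian noise meets this hypothesis with probability at least $1-n^2e^{-r/C}$.

## 4 Case studies

**Trajectory data.** When noise dominates the distances, the shape of the embedding is fixed. A weak signal can only choose the order of the points around the ring. Let $s_{jk}$ be the number of edges on the shorter path between $P_j$ and $P_k$ along a polygon $P$.

**Theorem 5 (A line is drawn as a loop).** *Fix $n$ and a symmetric matrix $D$. Suppose that, up to a common factor, $\|X_j-X_k\|^2=1+\tau D_{jk}+o(\tau)$ for $j\ne k$ as $\tau\downarrow0$. Then $o(\tau)$-optimal embeddings satisfy $\|\theta^Y-\theta^P\|_\infty\to0$, for polygons $P=P(\tau)$ that maximize*
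$$F(P)=\sum_{j<k}D_{jk}\,s_{jk}(n-s_{jk}).$$
*If $D_{jk}=(x_j-x_k)^2$ with $x_1<\dots<x_n$, the maximizing cyclic order is unique up to reflection. It is $1,3,5,\dots,6,4,2$.*

For example, take $X_i=\sqrt\lambda\,x_ie_1+Z_i$, with independent standard Gaussian $Z_i\in\mathbb R^d$ and no denoising. If $\sqrt d\ll\lambda\ll d$, the hypothesis holds in probability with $\tau=\lambda/(2d)$. The pairwise distances then determine the trajectory to vanishing error. Yet the embedding shows two branches that separate and rejoin, with consecutive samples on alternate branches.

**The cosine loss.** The implementation in [8] compares cosines of angles, on the grounds that this leaves the optima unchanged. For equidistant data, that loss is $\ell_{\cos}(Y)=\langle(\cos\pi\theta^Y-\frac12)^2\rangle$.

**Theorem 6 (Effect of using cosines).** *Every embedding satisfies*
$$\ell_{\cos}(Y)\ge\frac34-\frac{\pi^2}{24}+\frac{\pi^2}{12}\,\bar a-\frac1{n-2}.$$
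*As $n\to\infty$, polygons have $\ell_{\cos}\to\frac34-\frac4{\pi^2}$, while $\limsup_n\inf_Y\ell_{\cos}(Y)$ is strictly smaller.*

So using cosines does change the optima, although polygons remain asymptotically within $1.8\%$ of the best value. Any spherical embedding that does as well as a polygon has $\bar a\le\frac12-\frac{48}{\pi^4}+o(1)\approx0.007$. For comparison, uniform points on the sphere have $\mathbb E\,\bar a=\frac12$.

## 5 Discussion and Conclusion

We determined what the angle objective draws for structureless data: a regular polygon, which on the sphere is infinitesimally small. A ring in such an embedding is therefore not, by itself, evidence of a cycle. It should be reported together with the spread of the input angles around $60^\circ$. Our results do not show that any particular published cycle is spurious.

Several questions remain. Our theorems describe global optima rather than the path of an optimizer, and we have not optimized their constants. For the cosine loss, we bound the optimal value but do not identify the optimal shape. Finally, the rank of an angle is a two-dimensional notion, and the problem for embeddings into $\mathbb R^3$ is open.

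## A Theory

Throughout, $m=n-1$ and $\theta=\theta^Y$.

### A.1 Proof of Theorem 1

**Counting in a triangle.** We regard the points as vectors in $\mathbb R^3$, identifying a planar point $y$ with $(y,1)$. For $p\notin\{i,j,k\}$, write $Y_p=\lambda_iY_i+\lambda_jY_j+\lambda_kY_k$. By genericity, all three coefficients are non-zero.

The line $Y_iY_p$ meets the segment $Y_jY_k$ exactly when $\lambda_j\lambda_k>0$. If all three signs agree, then $p$ is counted by $h_{ijk}$ and by all three ranks of the triangle. Otherwise, exactly one pair of signs agrees, and $p$ is counted by one rank. The three ranks therefore sum to $n+2h_{ijk}$, so
$$\langle R\rangle=\frac{n+2\bar h}3,\qquad\langle\theta\rangle=\frac{1+\bar a}3. \tag{2}$$

**Counting at a vertex.** The directions of lines through $Y_i$ form a circle of length one, which the lines $Y_iY_j$ cut into $m$ gaps. A pair $\{j,k\}$ splits this circle into two arcs. One has length $\theta_{jk,i}$ and consists of $R_{jk,i}$ gaps. The other has length $1-\theta_{jk,i}$ and consists of $m-R_{jk,i}$ gaps.

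Every arc of $s$ consecutive gaps, $1\le s<m$, arises exactly once in this way. For each $s$ there are $m$ such arcs, and their lengths sum to $s$. Since $\sum_{s<m}s^2=\binom m2\frac{2m-1}3$, we get
$$\langle\theta R+(1-\theta)(m-R)\rangle=\frac{2m-1}3,\qquad\langle R^2+(m-R)^2\rangle=\frac{m(2m-1)}3 .$$

**Combining the counts.** Expanding these equations and using (2) gives
$$2\langle\theta R\rangle=\frac{m(1+\bar a)+2\bar h}3,\qquad\langle R^2\rangle=\frac{mn}6+\frac{2m\bar h}3 .$$
Hence
$$\Big\|\theta-\frac Rn\Big\|_2^2=\langle\theta^2\rangle-\frac m{6n}-\frac{m\bar a}{3n}-\frac{2\bar h}{3n^2},\qquad\Big\|\theta-\frac13\Big\|_2^2=\langle\theta^2\rangle-\frac19-\frac{2\bar a}9 .$$
Subtracting proves (1). ∎

### A.2 Proof of Theorem 2

We may assume that $Y$ is generic. The general case follows by approximation, along a subsequence on which the finitely many choices below are constant.

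**Part (a).** By (1), we have $\|\theta-R/n\|_1\le\sqrt\Delta$ and $\bar a\le36\Delta$. Since $\Delta\le1$, (2) gives
$$2\bar h/n\le3\sqrt\Delta+\bar a\le C\sqrt\Delta.$$
Call a quadruple *bad* if one of its points is counted by $h$ for the triangle of the other three. The fraction $q$ of bad quadruples satisfies
$$q\le\frac{4\bar h}{n-3}\le C\sqrt\Delta .$$

A set with no bad quadruple is in convex position. In the plane, this is Carathéodory's theorem. On the sphere, the same theorem shows that the origin lies outside the convex hull of the set. The set then lies in an open hemisphere, and central projection reduces the claim to the plane.

Choose distinct indices $o,o'$. Call an index set $Q$ *spoiled* if $Q\cup\{o,o'\}$ contains a bad quadruple. For uniformly random $o,o'$, a random triple is spoiled with probability at most $5q$, and a random quadruple with probability at most $15q$. We fix $o,o'$ so that both spoiled fractions are at most $20q$.

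List $o$ first, followed by the other points in increasing order of their signed angle in $(-\pi,\pi)$ from the ray $Y_oY_{o'}$. Let $P$ be the polygon with this counterclockwise order. If $Q$ is not spoiled, then $Q\cup\{o,o'\}$ is in convex position, so $Q$ has the same counterclockwise order in $Y$ as in $P$.

In a convex quadrilateral $\{i,j,k,p\}$, the point $p$ contributes to $R_{jk,i}$ exactly when $ip$ is a diagonal. This depends only on the cyclic order, so $\|R^Y-R^P\|_1\le20qn$. As $\theta^P=R^P/n$, we obtain
$$\|\theta-\theta^P\|_1\le\sqrt\Delta+20q\le C\sqrt\Delta .$$

**Part (b).** Let $e_{ijk}$ be the sum of $|\theta-\theta^P|$ over the three angles of a triangle, plus one if the triple is spoiled. Its average is at most $C\sqrt\Delta$. At least half of all pairs satisfy $s_{uv}\ge n/4$. By Markov's inequality, one such pair has
$$\operatorname{avg}_p e_{uvp}\le C\sqrt\Delta,\qquad\operatorname{avg}_p a_{uvp}\le C\Delta. \tag{3}$$

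On the sphere, first project orthogonally onto the tangent plane at $Y_u$. On either surface, let $z_p$ be the complex coordinate of the $p$th point, normalized by $z_u=0$ and $z_v=1$. Define $w_p$ in the same way for $P$.

Let $\alpha,\beta,\gamma$ be the angles of the triangle $Y_uY_vY_p$ at $u,v,p$, in radians. The planar or spherical law of sines gives
$$z_p=e^{\pm\mathrm i\alpha}\,\frac{\sin\beta}{\sin\gamma},$$
where the sign is the orientation of the triangle. The same formula holds for $w_p$, with $\gamma^P\in[\pi/4,3\pi/4]$.

Call $p$ *good* if $e_{uvp}\le1/100$. For good $p$, the orientations agree and $\sin\gamma\ge1/2$, so $|z_p-w_p|\le Ce_{uvp}$. Consequently $\min(1,|z_p-w_p|)\le Ce_{uvp}$ for every $p\ne u,v$. By (3), the map $S(Y_p)=P_u+(P_v-P_u)z_p$ proves (b).

**Part (c).** We may assume that $\Delta$ is below a small absolute constant. Let $c$ be the distance from $Y_u$ to $Y_v$. The spherical law of cosines for angles gives
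$$(1-\cos c)\sin\alpha\sin\beta=\cos(\pi-\gamma)-\cos(\alpha+\beta)\le\pi a_{uvp}. \tag{4}$$
At least half of the $p$ have $s_{up},s_{vp}\ge n/16$. So the average of $\sin\alpha^P\sin\beta^P$ is at least $\frac12\sin^2(\pi/16)$. By (3), the corresponding average for $Y$ is also bounded below. Averaging (4) now gives $c\le C\sqrt\Delta$.

All but a fraction $C\sqrt\Delta$ of the points are good. For these, $\sin\alpha+\sin\beta\ge\sin(\alpha+\beta)\ge1/2$ and $a_{uvp}\le e_{uvp}\le1/100$. Applying (4) to the other two sides shows that one of them has length $c'$ with $1-\cos c'\le8\pi/100$, so $c'<1$. The distance from $Y_u$ to $Y_p$ is thus below $\pi/2$. Its sine is $|z_p|\sin c\le2c$, which proves (c). ∎

### A.3 Proof of Theorem 3

For any two embeddings, expanding the squares gives
$$\ell(X,Y)-\ell(X,Y')=\Delta(Y)-\Delta(Y')-2\langle f\,(\theta^Y-\theta^{Y'})\rangle. \tag{5}$$
Take $Y'=P$ from Theorem 2. On either surface, the left side is at most $\eta$. Since $|\theta-\theta^P|\le1$, for every $t\ge0$ we get
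$$\Delta\le\eta+Ct\sqrt\Delta+2\langle(|f|-t)_+\rangle.$$
The bound $Ct\sqrt\Delta\le\Delta/2+C^2t^2/2$ proves the first claim.

For the second, rotational invariance shows that the projection $\Pi$ onto the leading eigenvectors is a uniformly random rank-$r$ projection of the $m$-dimensional space $\mathbf 1^\perp$. Moreover, $\|X_j-X_k\|=\|\Pi(e_j-e_k)\|$. By [6, Lemma 2.2], for a unit vector $v$ in this space and $0<s<1$,
$$\mathbb P\Big(\Big|\frac mr\|\Pi v\|^2-1\Big|>s\Big)\le2e^{-rs^2/12}.$$
If the squared sides of a triangle are within a factor $1\pm s$ of a common value, with $s\le1/4$, the law of cosines gives $|f|\le Cs$ for its angles.

Take $s=\sqrt{12\log r/r}$ and $t=Cs$. If $s\le1/4$, then $\mathbb E\langle(|f|-t)_+\rangle\le6/r$, as required. Otherwise $r$ is bounded and the claim is trivial. Taking $s$ constant and a union bound over pairs gives the remark after Theorem 4. ∎

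### A.4 Proof of Theorem 4

Let $Y$ be a generic spherical embedding that is $(\varepsilon_0^2/n)$-optimal. By Theorem 3, $\Delta(Y)\le C\varepsilon_0^2$. We construct a planar embedding $Y'$ with
$$\ell(X,Y')\le\ell(X,Y)-\bar a/40. \tag{6}$$

**Flattening.** Let $Y'$ be the stereographic projection of $Y$ from $-Y_o$, for an index $o$ to be chosen. This map is conformal and sends the segments from $Y_o$ to straight segments. It sends a segment $Y_iY_j$ to a circular arc, which meets its chord at equal angles at both ends.

Compare the angle sums of the triangles $Y_oY_iY_j$ and $Y'_oY'_iY'_j$. This shows that replacing the arc by the chord turns the direction from $i$ to $j$ by an amount $\delta_{ij}$, in units of $\pi$, with $|\delta_{ij}|=a_{oij}/2$. Here $\delta_{ij}=0$ if $o\in\{i,j\}$. By averaging, we can choose $o$ so that
$$\operatorname{avg}_{i\ne j}|\delta_{ij}|\le\bar a/2,\qquad\text{and hence}\qquad\|\theta^{Y'}-\theta\|_1\le\bar a. \tag{7}$$
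By (5) and (7), it suffices to prove $\Delta(Y')\le\Delta(Y)-\bar a/38$, provided $\varepsilon_0$ is small.

We first treat large $n$. Below, $o(1)$ denotes a quantity that tends to zero as $\varepsilon_0\to0$ and $n\to\infty$, uniformly in $X$, $Y$ and all indices.

**A positive definite kernel.** Let
$$B(t)=\min_{k\in\mathbb Z}\Big(t-k-\frac12\Big)^2-\frac1{12}=\sum_{k\ge1}\frac{\cos2\pi kt}{\pi^2k^2}.$$
With the convention $B'=0$ at the integers, $B'$ is odd, and
$$B(t+s)\le B(t)+B'(t)s+s^2\quad\text{for all }s,t. \tag{8}$$
On $[0,1]$ we have $(t-\frac13)^2=B(t)+\frac t3-\frac1{18}$, so
$$\|\theta-\tfrac13\|_2^2=\langle B(\theta)\rangle+\frac{\bar a}9+\frac1{18}. \tag{9}$$

Let $\varphi_{ij}\in\mathbb R/\mathbb Z$ be the direction of the line $Y_iY_j$ at $Y_i$, so that $B(\theta_{jk,i})=B(\varphi_{ij}-\varphi_{ik})$. Define
$$b_i(t)=\frac1m\sum_{k\ne i}B(t-\varphi_{ik}),\qquad W_i=\frac1m\sum_{j\ne i}b_i(\varphi_{ij}).$$
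The Fourier series and the Cauchy–Schwarz inequality give $W_i\ge0$ and $|b_i|\le\sqrt{W_i/6}$. The average of $B(\theta)$ over the angles at $i$ is $(mW_i-\frac16)/(m-1)$. So (9) implies $\operatorname{avg}_iW_i=o(1)$.

**No point is exceptional.** Let $V_i$ be the average, over the triangles containing $i$, of the sum of $(\theta-\frac13)^2$ over their three angles. The angles at the vertices other than $i$ contribute $B$-terms totalling $2\operatorname{avg}_{j\ne i}b_j(\varphi_{ji})+O(1/n)=o(1)$. With $\bar a_i=\operatorname{avg}_{j,k}a_{ijk}$, we therefore have
$$V_i=\frac16+W_i+\frac{\bar a_i}3+o(1).$$

The $V_j$ are non-negative, with average $3\|\theta-\frac13\|_2^2=\frac16+o(1)$. So some $j\ne i$ has $V_j\le\frac16+o(1)$. Moving $Y_i$ sufficiently close to $Y_j$ replaces $V_i$ by at most $V_j+O(1/n)$. Since $|f|\le\varepsilon_0$, the new loss minus the old loss is at most $(\frac16-V_i+o(1))/n$. Near-optimality forces $V_i\le\frac16+o(1)$, that is,
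$$\max_i\,(W_i+\bar a_i)=o(1). \tag{10}$$

**All triangles are small.** By Theorem 2(c), a cap $K$ of radius $o(1)$ contains all but a fraction $o(1)$ of the points. Suppose $Y_i$ has distance $\rho$ from $K$. For $Y_j,Y_k\in K$, the triangle $Y_iY_jY_k$ contains the sector of radius $\rho$ at $Y_i$. Hence $a_{ijk}\ge(1-\cos\rho)\,\theta_{jk,i}$.

Since $\theta\ge\frac16-B(\theta)$, averaging gives $\bar a_i\ge(1-\cos\rho)(\frac16-o(1))$. By (10), $\rho=o(1)$. So all points lie in a cap of radius $o(1)$, and $\max|\delta_{ij}|=o(1)$.

**Flattening lowers the loss.** Inequality (8) also holds for $b_i$. Taking $s=-b_i'(t)/2$ gives $|b_i'|^2\le8\sup|b_i|=o(1)$. Applying (8) to each term of $W_i$, we find
$$W_i(Y')-W_i(Y)\le\frac2m\sum_{j\ne i}\big(b_i'(\varphi_{ij})\delta_{ij}+\delta_{ij}^2\big)\le o(1)\operatorname{avg}_j|\delta_{ij}|.$$
By (7) and (9), $\Delta(Y')-\Delta(Y)\le(o(1)-\frac19)\bar a$. This proves (6) for all $n\ge n_0$ and all sufficiently small $\varepsilon_0$, where $n_0$ is absolute.

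**Small $n$.** For $n<n_0$, let $\varepsilon_0\to0$. By Theorem 2(a) and (7), both $\theta$ and $\theta^{Y'}$ approach $\theta^P$ uniformly. In particular, $Y'$ is generic and has small excess. Since ranks are integers, (1) forces $R^Y=R^{Y'}=R^P$, and then (2) gives $\bar h=0$ for both embeddings. Using (1) and (7) again,
$$\Delta(Y')-\Delta(Y)=\|\theta^{Y'}-\theta^P\|_2^2-\|\theta-\theta^P\|_2^2-\frac{n-3}{9n}\bar a\le\Big(o(1)-\frac1{36}\Big)\bar a .$$
After decreasing $\varepsilon_0$, (6) holds for every $n\ge4$.

**Conclusion.** Fix $X$. Any spherical minimizing sequence can be made generic by perturbations that tend to zero. Then (6) and $\ell_{\mathbb S^2}\le\ell_{\mathbb R^2}$ show that the infima agree and that $\bar a\to0$ along the sequence.

For $n<n_0$, all angles stay away from $0$ and $\pi$, so (4) shows that the diameter tends to zero.

For $n\ge n_0$, suppose that it does not. A subsequence then converges to a configuration in a small cap that has at least two distinct locations and no triangle of positive area. This configuration lies on one line. Choose $i$ whose limit location is shared by at most $n/2$ points. At least half of the directions $\varphi_{ij}$ converge to the direction of that line. Since $B(0)=\frac16$ and $B\ge-\frac1{12}$, we get $\liminf\sup_tb_i(t)\ge\frac1{24}$. This contradicts (10), for $n_0$ large and $\varepsilon_0$ small. ∎

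### A.5 Proof of Theorem 5

**Selection of the order.** The law of cosines gives
$$f_{jk,i}=\frac{\tau}{2\sqrt3\,\pi}(2D_{jk}-D_{ij}-D_{ik})+o(\tau).$$
For a polygon $P$, the angles of each triangle sum to one, and $\sum_i\theta^P_{jk,i}=2s_{jk}(n-s_{jk})/n-1$. Therefore
$$\langle(2D_{jk}-D_{ij}-D_{ik})\,\theta^P_{jk,i}\rangle=\langle D_{jk}(3\theta^P_{jk,i}-1)\rangle$$
is a strictly increasing affine function of $F(P)$. By (5), there is $\kappa_n>0$ such that any two polygons satisfy
$$\ell(X,P)-\ell(X,P')=\kappa_n\tau\,(F(P')-F(P))+o(\tau).$$

By Theorems 2 and 3, an $o(\tau)$-optimal $Y$ has $\|\theta-\theta^P\|_\infty\to0$ for some $P=P(\tau)$, as $n$ is fixed. Then (5) gives $\ell(X,P)\le\ell(X,Y)+o(\tau)\le\ell(X,P')+o(\tau)$ for every polygon $P'$. Since $F$ takes finitely many values, $P$ maximizes $F$ for small $\tau$.

**The trajectory.** Index the vertices by $u\in\mathbb Z/n$, and let $y_u$ be the value $x_j$ placed at $u$. Put $g(u)=u(n-u)$ for $0\le u<n$. This function is strictly increasing in the cyclic distance from $u$ to $0$, and
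$$F=\text{const}-\sum_{u,v}g(u-v)\,y_uy_v .$$

Take a reflection $u\mapsto u'$ of the polygon, and let $H$ be the set of vertices strictly on one side of its axis. The quadratic form splits into contributions from the even and odd parts of $y$. The odd part $\xi_u=(y_u-y_{u'})/2$ contributes
$$2\sum_{u,v\in H}\big(g(u-v')-g(u-v)\big)\,\xi_u\xi_v$$
to $F$, and all coefficients are positive. Exchanging $y_u$ and $y_{u'}$ flips the sign of $\xi_u$ and preserves the even part. At a maximizer, all $\xi_u$ with $u\in H$ thus have the same sign.

Place $x_1$ at vertex $0$. If $u$ is strictly closer to $0$ than $v$ is, the reflection exchanging $u$ and $v$ has $0$ and $u$ on the same side. So $y_u<y_v$. The reflection $u\mapsto-u$ shows that $y_u-y_{-u}$ has constant sign for $0<u<n/2$. Up to reflection, we conclude that $y_0<y_1<y_{-1}<y_2<y_{-2}<\cdots$. ∎

### A.6 Proof of Theorem 6

Let $M_k=\langle\cos k\pi\theta\rangle$, so that $\ell_{\cos}=\frac34+\frac12M_2-M_1$. If $\psi_1,\dots,\psi_m$ are the directions, in radians, from one point to the others, then
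$$\sum_{j\ne l}\cos k(\psi_j-\psi_l)=\Big|\sum_je^{\mathrm ik\psi_j}\Big|^2-m.$$
Hence $M_k\ge-1/(n-2)$. On $[0,1]$ we have $\sum_{k\text{ odd}}k^{-2}\cos k\pi t=\frac{\pi^2}8(1-2t)$. Averaging this with (2) and eliminating $M_1$ gives
$$\ell_{\cos}=\frac34-\frac{\pi^2}{24}+\frac{\pi^2}{12}\bar a+\frac{M_2}2+\sum_{k\ge3\text{ odd}}\frac{M_k}{k^2}.$$
The coefficients of the $M_k$ sum to $\frac{\pi^2}8-\frac12<1$, which proves the lower bound.

For polygons, the distribution of $\theta$ converges to the density $2(1-t)$ on $[0,1]$. Thus $M_1\to4/\pi^2$ and $M_2\to0$.

To do better, sample the points independently. With probability $1-p$ use the uniform law on the unit circle, and with probability $p$ use the uniform law on a concentric circle whose radius tends to zero. Then $\mathbb EM_k=\mathbb E|\zeta_k(y)|^2$, where $\zeta_k(y)=\mathbb E_{y'}e^{\mathrm ik\arg(y'-y)}$.

Seen from an outer point, the directions to the other outer points are uniform on a half-circle. In the limit, outer points therefore have $|\zeta_1|=(1-p)\frac2\pi+p$ and $|\zeta_2|=p$, while inner points have $|\zeta_1|,|\zeta_2|\le p$. For every $n$, the expected loss thus tends to
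$$\frac34-(1-p)\Big((1-p)\frac2\pi+p\Big)^2+O(p^2)=\frac34-\frac4{\pi^2}-\frac{4(\pi-3)}{\pi^2}\,p+O(p^2).$$
Since $\pi>3$, a small fixed $p$ gives the strict inequality in the plane. Shrinking the embedding gives it on the sphere. ∎
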